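# An Uncertainty Principle for Group-Conditional Online Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Online conformal prediction (OCP) can guarantee coverage on overlapping groups for arbitrary data, even when group membership is known only as a likelihood. Existing methods give all groups the same form of guarantee. We ask what the other groups must give up when one is to be covered more accurately. For two soft groups we find the exact price. Cumulative coverage errors $b_1\sqrt T$ and $b_2\sqrt T$ can be guaranteed asymptotically if and only if $b_1b_2\ge\alpha(1-\alpha)A/2$, where $A$ is the area swept out by the possible membership vectors. For any number of groups, we characterize the attainable guarantees by a convex condition. Each is attained by radii that are affine in the memberships, need no learning rate, and have $\tilde O(\sqrt T)$ pinball regret on bounded scores. For $k$ unrestricted groups we give the whole Pareto frontier explicitly, up to a universal factor. The best common error is $\sqrt{\alpha(1-\alpha)T}\,\big(\sqrt{(\ln k)/2}+O(1)\big)$.

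## 1 Introduction

Prediction intervals that inform decisions about people should be reliable on each relevant subpopulation, and should stay reliable when the data change. OCP addresses the second requirement. It adjusts its intervals so that their long-run coverage is $1-\alpha$ on every data stream [10]. Group-conditional OCP (G-OCP) also addresses the first, by requiring that coverage on each of $k$ overlapping groups [4, 19].

Bharti, Pal, Teneggi and Sulam [5] recently gave a parameter-free G-OCP algorithm, POGO. Their groups are *soft*: $c_j(X)\in[0,1]$ is the likelihood that $X$ belongs to group $j$. POGO divides a unit of wealth equally among the groups, and keeps each group's cumulative coverage error within $O(\sqrt{\alpha(1-\alpha)T\ln(kT)}+\ln(kT))$.

The groups need not matter equally. A hospital may want tighter control for patients who are likely to be septic than for patients who are likely to be uninsured. A single group, taken alone, can be held to bounded cumulative error. This raises a question: *how accurately can one group be covered when there are others, and what do the others pay?*

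**Contributions.** Let $\sigma^2=\alpha(1-\alpha)$. We say that group $j$ has *budget* $b_j$ if its cumulative error must stay within $(1+o(1))b_j\sqrt T$.

1. We determine the exact frontier for two groups: $b_1b_2=\sigma^2A/2$, where $A$ is an area (Theorem 4.2). Halving one group's error doubles the other's.
2. We characterize the attainable guarantees for every $k$, and attain all of them with affine radii and small regret (Theorems 3.2 and 4.1). Bharti et al. ask whether richer models of the radius give stronger coverage guarantees. At this scale they cannot even improve the constant, once an intercept is allowed.
3. For $k$ unrestricted groups, we show that the $j$-th smallest budget, $j\ge2$, must be of order at least $\sigma\sqrt{\ln j}+\sigma^2/b_1$, and that this suffices (Theorem 4.3). This removes the $\ln T$ from POGO's worst-case bound and identifies the optimal coefficient of $\sqrt{\ln k}$.

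### 1.1 Related Work

Our results connect two lines of work: coverage guarantees for OCP, and vector balancing games.

**Online conformal prediction.** Gibbs and Candès [10] obtained bounded cumulative marginal error. Liu, Dobriban and Orabona [18] gave the parameter-free marginal method on which POGO is built. Group guarantees for gradient descent on linear radii (GCACI) are due to Ramalingam, Kiyani and Roth [19] and to Angelopoulos, Jordan and Tibshirani [2]. The $\Omega(\sqrt T)$ lower bound in [19] concerns that particular algorithm, whereas ours hold for all deterministic algorithms. Gui, Barber and Ma [11] and Liang, Ren and Chen [17] determine a different trade-off, between marginal long-run coverage and training-conditional coverage on i.i.d. data.

**Balancing games.** If interval sizes are ignored, G-OCP is a balancing game in the sense of Spencer [20], with two unequal step lengths. The order $\sqrt{T\ln k}$ is classical for such games, and our many-group lower bound adapts Spencer's weight-function argument [21]. Bárány [3] studies particular planar games.

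Kohn and Serfaty [13] discovered that the game with Euclidean unit vectors converges to motion by curvature. Together with the area formula for curve shortening [9], this gives the Euclidean, equal-step analogue of Theorem 4.2. Larsson and Ruf [16] use the same area computation to find sharp arbitrage horizons. Guillen and Kobzar [12] relate an online Komlós game to curvature flow in higher dimensions.

The link with curvature thus comes from these works. Our setting differs in three ways. Membership vectors are nonnegative, so the limiting motion vanishes in some directions and is discontinuous in others. The steps are asymmetric. Finally, the balancing must be carried out by informative intervals, without knowing the scale of the scores.

## 2 Problem Setting

In round $t$, an algorithm sees features $X_t$ and a prediction $\hat Y_t$, and chooses a radius $\tau_t\in\mathbb R$. It then sees the score $S_t=|Y_t-\hat Y_t|$. The label is covered when $S_t\le\tau_t$. Algorithms are deterministic and may know the horizon $T$. The centered coverage indicator $Z_t=\mathbf 1\{S_t\le\tau_t\}-(1-\alpha)$ equals $\alpha$ or $\alpha-1$, so

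$$Z_t^2=\sigma^2+(2\alpha-1)Z_t. \tag{1}$$

**Soft groups.** Let $c_t=(c_1(X_t),\dots,c_k(X_t))$, and let $\mathcal V\subset[0,1]^k$ be the set of values that this vector can take. We assume that $\mathcal V$ is compact and convex and spans $\mathbb R^k$. Unrestricted soft groups, as in [5], correspond to $\mathcal V=[0,1]^k$. The set

$$\mathcal V^\star=\{ac:\ 0\le a\le1,\ c\in\mathcal V\}$$

is convex and has nonempty interior.

The cumulative error vector and its rescaling are

$$G_t=\sum_{i\le t}Z_ic_i,\qquad z_t=G_t/\sqrt T.$$

With $T_j=\sum_{t\le T}c_{t,j}$, the miscoverage of group $j$ is $\mathsf{MisCov}_T(j)=|G_{T,j}|/T_j$.

**Attainable guarantees.** A *region* is a compact convex set $K\subset\mathbb R^k$ with the origin in its interior.

**Definition 2.1.** A region $K$ is *attainable* if, for every $\epsilon>0$ and all large $T$, some algorithm keeps $z_t\in(1+\epsilon)K$ for all $t\le T$, on every stream with scores in $[0,1]$. Positive budgets $b_1,\dots,b_k$ are attainable if $\prod_j[-b_j,b_j]$ is.

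Attainable budgets give $\mathsf{MisCov}_T(j)\le(1+o(1))b_j\sqrt T/T_j$. When $0\in\mathcal V$, it is equivalent to impose the constraint only at $t=T$, since a stream can be padded with zero vectors.

**Informative intervals.** Definition 2.1 permits empty and very wide intervals, which makes lower bounds stronger. Our algorithm also controls the pinball loss $l_t(\tau)=\max\{(1-\alpha)(S_t-\tau),\alpha(\tau-S_t)\}$. Since $Z_t$ is a subgradient of $l_t$ at $\tau_t$, the regret against any $u\in\mathbb R^k$ satisfies

$$\mathrm{Reg}_T(u):=\sum_{t\le T}\big[l_t(\tau_t)-l_t(\langle u,c_t\rangle)\big]\le\sum_{t\le T}\tau_tZ_t-\langle u,G_T\rangle. \tag{2}$$

## 3 Group Coverage via Potentials

In each round, the stream chooses the line along which $z_t$ moves. The algorithm can choose the direction on that line, by using a large or a negative radius. It can therefore stop a function of $z_t$ from growing to first order. It cannot stop second-order growth along lines tangent to a level set. A potential is a function that decreases in time quickly enough to absorb this growth. Below, $\nabla$ acts on the vector argument and $s$ is rescaled time.

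**Definition 3.1.** Let $\Omega\subset\mathbb R^k$ be open and contain $0$. A function $\Phi\in C^2(\Omega\times[0,1])$ is a *potential* if $\Phi(0,0)=-1$, the set $E_\Phi=\{\Phi\le0\}$ is compact, and on $E_\Phi$,

$$\partial_s\Phi+\tfrac{\sigma^2}{2}\,c^\top\nabla^2\Phi\,c\le0\qquad\text{for all }c\in\mathcal V\text{ with }\langle\nabla\Phi,c\rangle=0. \tag{3}$$

Any negative value of $\Phi(0,0)$ can be rescaled to $-1$.

### 3.1 Affine Radii Without a Learning Rate

> **Algorithm 1**
>
> **Input:** level $\alpha$, horizon $T$, potential $\Phi$.
>
> **Initialize:** $z_0=0$, $W_0=1$, $\kappa=\ln^2T$.
>
> **For** $t=1,\dots,T$:
>
> 1. Observe $c_t$. With derivatives evaluated at $(z_{t-1},(t-1)/T)$, set
> $$e_t=\frac{\langle\nabla\Phi,c_t\rangle}{\sqrt T}+\frac{(1-2\alpha)\,\partial_s\Phi}{\sigma^2T}.$$
> 2. Output $\tau_t=-\kappa W_{t-1}e_t$ and observe $Z_t$.
> 3. Set $z_t=z_{t-1}+Z_tc_t/\sqrt T$ and $W_t=\exp\big(\kappa\big[\Phi(z_t,t/T)+1-\tfrac{t}{2T}\big]\big)$.
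>
> If $(z_t,t/T)$ ever leaves $E_\Phi$, output $0$ from then on.

The radius is affine in $c_t$, and its coefficients are fixed before $c_t$ is seen.

**Theorem 3.2 (Coverage and regret).** *For every potential $\Phi$ there is a constant $C=C(\Phi,\mathcal V,\alpha)$ with the following property. Suppose that $T\ge C$ and $\ln(1+2\sum_{t\le T}S_t)\le\frac12\ln^2T$. Then Algorithm 1 keeps $(z_t,t/T)\in E_\Phi$ for all $t\le T$. Moreover, with $\bar S_T=\frac1T\sum_{t\le T}S_t$,*

$$\mathrm{Reg}_T(u)\le2+C\sqrt T\,\big(\bar S_T\ln^2T+\|u\|\big)\qquad\text{for all }u\in\mathbb R^k.$$

Under the growth assumption $S_t\le Dt^q$ of [5, 18], the condition on the scores holds for all large $T$. The algorithm does not use $D$ or $q$.

The proof borrows an observation from [5, 18]: a wealth that changes by $-\tau_tZ_t$ is at most $1+\sum_tS_t$. Taking logarithms of this bound puts a $\ln T$ into POGO's guarantee. Here that logarithm is divided by $\kappa$, and so it vanishes. In exchange, the wealth may exceed its nominal update by a fraction $O(\kappa/\sqrt T)$ of $|\tau_tZ_t|$. This excess is charged to the regret.

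## 4 The Attainable Guarantees

We now show that potentials account for everything that any algorithm can guarantee, and then compute the frontier.

### 4.1 A Characterization for Any Number of Groups

The support function of a compact convex set $C$ is $n\mapsto\max_{z\in C}\langle n,z\rangle$. A *certificate* for $K$ is an increasing family $(C_s)_{0\le s\le1}$ of compact convex sets with $0\in C_0$ and $C_1\subset K$. We require that its support function $h(n,s)$ be smooth on $\{n\neq0\}\times[0,1]$ and satisfy

$$2\,\partial_sh\;\nabla^2h\ \succeq\ \sigma^2cc^\top\qquad\text{for all }c\in\mathcal V\text{ with }\langle c,n\rangle=0. \tag{4}$$

Here $\partial_sh$ is the outward speed of the boundary, and $\nabla^2h$ encodes its radii of curvature. Thus the boundary must move quickly wherever it bends sharply along a membership vector.

**Theorem 4.1 (Affine radii are optimal).** *For a region $K$, the following are equivalent.*

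*(a) $K$ is attainable.*

*(b) For every $\epsilon>0$, the region $(1+\epsilon)K$ has a certificate.*

*(c) For every $\epsilon>0$, there is a potential with $E_\Phi\subset(1+\epsilon)K\times[0,1]$.*

*In particular, Algorithm 1 attains every attainable region, with the regret of Theorem 3.2.*

Condition (4) says that $2\,\partial_sh\cdot m^\top\nabla^2h\,m\ge\sigma^2\langle c,m\rangle^2$ for all $m$. By the Cauchy–Schwarz inequality, it is preserved when support functions are averaged. The attainable budget vectors therefore form a convex set.

### 4.2 Two Groups

In the plane, (4) forces the area of $C_s$ to grow at a rate that does not depend on its shape. Curve shortening, run backward, grows at that rate. We write $|\cdot|$ for the area of a planar set.

**Theorem 4.2 (Uncertainty principle).** *Let $k=2$ and $A=|\mathcal V^\star|$. An origin-symmetric region $K$ is attainable if and only if $|K|\ge2\sigma^2A$. In particular, budgets $b_1,b_2$ are attainable if and only if*

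$$b_1b_2\ \ge\ \tfrac12\,\alpha(1-\alpha)\,A.$$

The designer may give the error region any symmetric convex shape, but cannot reduce its area. For example, no algorithm guarantees error $o(\sqrt T)$ on one group and $O(\sqrt T)$ on the other.

### 4.3 Many Groups

**Theorem 4.3 (Frontier for $k$ groups).** *Let $\mathcal V=[0,1]^k$ with $k\ge2$, and let $0<b_1\le\dots\le b_k$.*

*(a) If the budgets are attainable, then for every $j\ge2$,*

$$b_j\ge\max\Big\{\sigma\sqrt{\tfrac12\ln j}-3\sigma,\ \ \frac{\sigma^2}{2b_1}\Big\}.$$

*(b) The budgets are attainable if, for every $j\ge2$,*

$$b_j\ge\sigma\sqrt{\tfrac12\ln j}+2\sigma+\frac{2\sigma^2}{b_1}.$$

**Unequal budgets.** The conditions in (a) imply $b_j\ge\sigma/\sqrt2$ for $j\ge2$. Budgets that satisfy (a) therefore satisfy (b) once $b_2,\dots,b_k$ are multiplied by $13$. At most one group can have a budget below $\sigma/\sqrt2$. Favoring that group costs every other group a term of order $\sigma^2/b_1$, however many groups there are.

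**Equal budgets.** The smallest common budget is within $3\sigma$ of $\sigma\sqrt{(\ln k)/2}$. Table 1 compares this with the earlier guarantees.

*Table 1: Worst-case bounds on $\max_j|G_{T,j}|/\sqrt T$, for scores in $[0,1]$ and large $T$. The GCACI bound is as stated in [5].*

| Method | Learning rate | Bound |
|---|---|---|
| GCACI [19] | $\eta$ | $\sqrt{k\max\{\alpha,1-\alpha\}^2+2(1-\alpha)/\eta}$ |
| POGO [5] | none | $\sigma\sqrt{3\ln T+2\ln k+O(1)}$ |
| Algorithm 1, $k=2$ | none | $\sigma/\sqrt2$ (optimal) |
| Algorithm 1, any $k$ | none | $\sigma\sqrt{(\ln k)/2}+3\sigma$ (within $6\sigma$ of optimal) |

### 4.4 Simpler Ways to Favor a Group

One could give a favored group more of POGO's initial wealth. A share $w_j$ replaces $\ln k$ by $\ln(1/w_j)$ in the analysis of [5]. The leading term $\sigma\sqrt{3\ln T}$ is unchanged.

One could instead weight the groups in a quadratic potential, as gradient descent with unequal step sizes does. The function $\sum_j(z_j^2-\sigma^2s)/b_j^2-\epsilon$ satisfies (3), and it certifies the budgets with $\sum_j\sigma^2/b_j^2\le1$. None of these budgets is below $\sigma$. For two equal budgets, the result is twice the optimum.

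## 5 Examples

Table 2 evaluates Theorem 4.2 for several membership models.

*Table 2: Exact frontiers for two groups.*

| Groups | $\mathcal V$ | Optimal $b_1b_2$ |
|---|---|---|
| Unrestricted | $[0,1]^2$ | $\sigma^2/2$ |
| Nested | $\{0\le c_2\le c_1\le1\}$ | $\sigma^2/4$ |
| An uncertain binary attribute | $\{(p,1-p):0\le p\le1\}$ | $\sigma^2/4$ |
| The same, with restricted likelihoods | $\{(p,1-p):p_-\le p\le p_+\}$ | $\sigma^2(p_+-p_-)/4$ |

At $\alpha=0.1$, two unrestricted groups can both be held to about $0.212\sqrt T$. The GCACI bound exceeds $1.27\sqrt T$ for every learning rate.

Regions other than boxes can express additional constraints. For an uncertain binary attribute, the marginal error is $G_{t,1}+G_{t,2}$. Giving both groups and the whole population the same budget $b$ defines a hexagon of area $3b^2$. The optimal value is therefore $b=\sigma/\sqrt3$.

## 6 Conclusion

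The worst-case coverage errors of two soft groups obey an exact product law. For any number of groups, the attainable guarantees form a convex set, and affine radii with small regret attain all of them.

These results have limits. They are asymptotic in $T$ for fixed $k$, and the constant in Theorem 3.2 is not explicit. Unlike POGO, Algorithm 1 needs the horizon and does not adapt to small $T_j$. We have not evaluated it empirically. The lower bounds concern pathwise guarantees, and randomized balancing can do much better against a stream fixed in advance [1]. For $k\ge3$, our characterization is exact, but we have no closed form for the exact frontier.

## A Proofs

### A.1 Proof of Theorem 3.2

All constants and asymptotic estimates below depend only on $\Phi$, $\mathcal V$ and $\alpha$.

On the compact set $E_\Phi\times\mathcal V$, consider the continuous function $\frac12c^\top\nabla^2\Phi\,c+\partial_s\Phi/\sigma^2-\frac14$. By (3), it is negative wherever $\langle\nabla\Phi,c\rangle=0$. Hence, for some constant $B>0$,

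$$\tfrac12c^\top\nabla^2\Phi\,c\le-\partial_s\Phi/\sigma^2+\tfrac14+B\langle\nabla\Phi,c\rangle^2\qquad\text{on }E_\Phi\times\mathcal V. \tag{5}$$

Write $\Phi_t=\Phi(z_t,t/T)$, and assume inductively that $(z_i,i/T)\in E_\Phi$ for all $i<t$. For large $T$, the next step stays in a fixed compact neighborhood of $E_\Phi$ in $\Omega\times[0,1]$. Put $d_t=\langle\nabla\Phi,c_t\rangle/\sqrt T$. Taylor's theorem and (5) give

$$\Phi_t-\Phi_{t-1}\le d_tZ_t+Bd_t^2Z_t^2+\frac1T\Big[\partial_s\Phi\,\Big(1-\frac{Z_t^2}{\sigma^2}\Big)+\frac14+o(1)\Big].$$

By (1), $1-Z_t^2/\sigma^2=(1-2\alpha)Z_t/\sigma^2$. Also, $d_t^2\le2e_t^2+O(T^{-2})$. So for large $T$,

$$\Phi_t-\Phi_{t-1}-\frac1{2T}\le e_tZ_t+2Be_t^2Z_t^2.$$

Let $y=\kappa e_tZ_t$. Then $|y|\le\delta$ for a deterministic $\delta=O(\kappa/\sqrt T)$. Since $\delta\to0$ and $\kappa\to\infty$, for large $T$ we have $\delta\le\frac12$ and

$$W_t\le W_{t-1}e^{y+2By^2/\kappa}\le W_{t-1}(1+y+y^2)\le W_{t-1}-\tau_tZ_t+\delta|\tau_tZ_t|.$$

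Next, $-\tau_tZ_t\le S_t$, as in [5, Lemma B.2]. Indeed, the left side is nonpositive on a covered round. On a missed round it equals $(1-\alpha)\tau_t$, and $\tau_t<S_t$. It follows that $|\tau_tZ_t|\le\tau_tZ_t+2S_t$. Summing over rounds gives

$$0<W_t\le1-(1-\delta)\sum_{i\le t}\tau_iZ_i+2\delta\sum_{i\le t}S_i\le1+2\sum_{i\le t}S_i. \tag{6}$$

The hypothesis on the scores now gives $\ln W_t\le\kappa/2$. By the definition of $W_t$, this implies $\Phi_t\le0$, which completes the induction.

At $t=T$, (6) also gives $\sum_t\tau_tZ_t\le2+4\delta T\bar S_T$. Since $E_\Phi$ is bounded, $\|G_T\|=O(\sqrt T)$. Substituting both bounds in (2) proves the regret bound. ∎

### A.2 Proof of Theorem 4.1

Theorem 3.2 shows that (c) implies (a).

**(b) implies (c).** Take a certificate for $(1+\epsilon)K$. Following Blackwell [6], we steer by the distance to a convex set:

$$\Psi(z,s)=\tfrac12\operatorname{dist}(z,C_s)^2=\max_n\big\{\langle n,z\rangle-h(n,s)-\tfrac12\|n\|^2\big\}.$$

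This function is continuous. Where $\Psi>0$, the unique maximizer $n$ is nonzero and solves $z=n+\nabla h(n,s)$. By the implicit function theorem, $\Psi$ is smooth there, with

$$\nabla\Psi=n,\qquad\nabla^2\Psi=(I+\nabla^2h)^{-1},\qquad\partial_s\Psi=-\partial_sh.$$

Let $c\in\mathcal V$ be orthogonal to $n$, and put $m=(I+\nabla^2h)^{-1}c$. By (4),

$$\sigma^2\langle c,m\rangle^2\le2\,\partial_sh\cdot m^\top\nabla^2h\,m\le2\,\partial_sh\cdot\langle c,m\rangle.$$

Since $\langle c,m\rangle=c^\top\nabla^2\Psi\,c\ge0$ and $\partial_sh\ge0$, the function $\Psi$ satisfies (3) wherever it is positive.

For $\beta>0$, define the $C^2$ function $\Phi=(\Psi/\beta-1)_+^3-1$ on $\mathbb R^k\times[0,1]$. Where $\Psi\le\beta$, its first and second derivatives vanish. Elsewhere it inherits (3) from $\Psi$ by the chain rule. Also, $\Phi(0,0)=-1$ and $E_\Phi=\{\Psi\le2\beta\}$. For small $\beta$, this compact set lies in $(1+2\epsilon)K\times[0,1]$.

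**(a) implies (b).** We take a limit of the reachable sets, prove (4) for it almost everywhere, and then smooth it.

*Step 1: the limiting sets.* Fix a small $\epsilon>0$. For each large $T$, fix an algorithm that keeps $z_t\in(1+\epsilon)K$. Consider streams with $S_t\equiv1$. Let $R_T(s)$ be the set of states $z_t$ with $0\le t\le sT$ that occur on some such stream, and put $h_T(n,s)=\sup_{z\in R_T(s)}\langle n,z\rangle$.

These functions are nonnegative and nondecreasing in $s$. They are sublinear and uniformly Lipschitz in $n$. Pass to a subsequence of horizons along which they converge, for all $n$ and all rational $s\in(0,1)$, to a limit $h_\infty$. For $s\in(0,1)$, define

$$h(n,s)=\inf\{h_\infty(n,s'):\ s<s'<1,\ s'\text{ rational}\}.$$

As a monotone limit of sublinear functions, $h(\cdot,s)$ is the support function of a compact convex set $C_s$. These sets increase with $s$, and $0\in C_s\subset(1+\epsilon)K$. For $s'<s$,

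$$h(n,s')\le\liminf_Th_T(n,s)\le\limsup_Th_T(n,s)\le h(n,s). \tag{7}$$

In particular, every limit point of states chosen from $R_T(s)$ lies in $C_s$.

*Step 2: the inequality almost everywhere.* Let $(n,s)$, with $n\ne0$, be a point at which the conclusion of Lemma B.1 holds. Write $x$ and $M$ for the gradient and Hessian of $h(\cdot,s)$ at $n$. Then $x$ is the unique maximizer of $\langle n,\cdot\rangle$ on $C_s$. We claim that

$$2\,\partial_sh(n,s)\,M\succeq\sigma^2cc^\top\qquad\text{for all }c\in\operatorname{int}\mathcal V^\star\text{ with }\langle c,n\rangle=0. \tag{8}$$

Fix such a $c$. It is nonzero, because $\mathcal V^\star$ lies in the nonnegative orthant. Fix $\zeta\in(0,1)$, and put

$$N=M+\zeta I,\qquad v=\partial_sh(n,s)+\zeta,\qquad H(\xi)=\langle n,\xi\rangle+\tfrac{1-\zeta}2\,\xi^\top N^{-1}\xi.$$

Suppose that $x+\xi\in C_{s+\delta}$. For small $m$ and small $\delta\ge0$, Lemma B.1 gives

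$$\langle n+m,x+\xi\rangle\le h(n+m,s+\delta)\le\langle n+m,x\rangle+v\delta+\tfrac12m^\top Nm.$$

Take $m=N^{-1}\xi$. We obtain $r,\delta_0>0$ such that

$$H(\xi)\le v\delta-\tfrac\zeta2\,\xi^\top N^{-1}\xi\qquad\text{whenever }x+\xi\in C_{s+\delta},\ \|\xi\|\le r,\ 0\le\delta\le\delta_0. \tag{9}$$

For small $\xi$, project $c$ onto the hyperplane orthogonal to $\nabla H(\xi)$. Rescale the result to a vector $c(\xi)$ with $\langle c(\xi),c\rangle=\|c\|^2$. This vector is continuous in $\xi$, and $c(0)=c$. Shrink $r$ so that, for $\|\xi\|\le r$,

$$c(\xi)\in\mathcal V^\star\qquad\text{and}\qquad c(\xi)^\top N^{-1}c(\xi)\ge(1-\zeta)\,c^\top N^{-1}c.$$

By the definition of $\mathcal V^\star$, there is a number $a(\xi)\ge1$ with $a(\xi)c(\xi)\in\mathcal V$. Now fix $0<\delta<\min\{\delta_0,1-s\}$ so small that the right side of (9) is negative when $\|\xi\|=r$.

The function $h(n,\cdot)$ is continuous at $s$, so (7) gives $h_T(n,s)\to h(n,s)$. Choose states in $R_T(s)$ that maximize $\langle n,\cdot\rangle$ up to $o(1)$. Their limit points maximize $\langle n,\cdot\rangle$ on $C_s$, so these states converge to $x$.

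Continue a stream that reaches the chosen state as follows. At state $x+\xi$, present the membership vector $a(\xi)c(\xi)$. Stop after $\lfloor\delta T\rfloor$ rounds, or earlier if $\|\xi\|>r$. Write $a_t$ for the multiplier used in round $t$. Each step is orthogonal to $\nabla H$, and $H$ is quadratic. So whatever the algorithm does, $H$ increases in round $t$ by at least

$$\frac{(1-\zeta)^2}{2T}\,a_t^2Z_t^2\;c^\top N^{-1}c. \tag{10}$$

Let $\xi$ be any limit point of the final displacements. Then $x+\xi\in C_{s+\delta}$, $\|\xi\|\le r$, and $H(\xi)\ge0$. By (9) and the choice of $\delta$, we have $\|\xi\|<r$ and $H(\xi)\le v\delta$. Thus, for large $T$, the continuation does not stop early.

The total displacement during the continuation is bounded. Its inner product with $c$ equals $\|c\|^2\sum a_tZ_t/\sqrt T$, so $\sum a_tZ_t=O(\sqrt T)$. By (1) and $a_t\ge1$,

$$\sum a_t^2Z_t^2\ge\sum a_tZ_t^2=\sigma^2\sum a_t+(2\alpha-1)\sum a_tZ_t\ge\sigma^2\delta T-O(\sqrt T).$$

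Summing (10) and letting $T\to\infty$ gives $(1-\zeta)^2\sigma^2c^\top N^{-1}c\le2v$. For any $m$, we have $\langle c,m\rangle^2\le(c^\top N^{-1}c)(m^\top Nm)$. Therefore

$$(1-\zeta)^2\sigma^2\langle c,m\rangle^2\le2v\,m^\top Nm.$$

Letting $\zeta\to0$ proves (8).

*Step 3: smoothing.* Fix $w\in\operatorname{int}\mathcal V^\star$. Let $\ell(c)=\frac1k\sum_jc_j$, and define the linear map $L_0c=(1-\epsilon)c+\epsilon\ell(c)w$. For a matrix $L$ and a nonzero $c\in\mathcal V$,

$$Lc=(1-\epsilon)c+\epsilon\ell(c)w',\qquad w'=w+\frac{(L-L_0)c}{\epsilon\ell(c)}.$$

We have $0<\ell(c)\le1$ and $\|c\|\le k\ell(c)$. So for all $L$ in a small ball around $L_0$, and all such $c$, the point $w'$ is interior to $\mathcal V^\star$. Then $Lc$ is interior as well, since it is a convex combination of $c$, $w'$ and $0$ with positive weight on $w'$. We take the ball small enough that each $L$ is invertible and $\|L-I\|=O(\epsilon)$.

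Draw $L$ from a smooth density compactly supported in this ball, and put $\Gamma=L^{-\top}$. Independently, draw $U$ from a smooth density compactly supported in $(0,\epsilon)$. Define

$$\bar h(n,s)=(1-\epsilon)^{-1/2}\,\mathbb E\,h\big(\Gamma n,\ (1-\epsilon)s+U\big),\qquad s\in[0,1].$$

This function is nonnegative, sublinear in $n$, and nondecreasing in $s$. It is therefore the support function of an increasing family of sets containing $0$. Because $0\in\operatorname{int}K$, these sets lie in $(1+O(\epsilon))K$.

To see that $\bar h$ is smooth near any $n_0\neq0$, write $n=J(n)n_0$ with $J(n)=I+(n-n_0)n_0^\top/\|n_0\|^2$. Change variables to $\Gamma J(n)$ and $(1-\epsilon)s+U$. This moves all dependence on $(n,s)$ into smooth, compactly supported densities.

It remains to check (4). Fix $n\ne0$, $s$, a nonzero $c\in\mathcal V$ orthogonal to $n$, and a vector $m$. The point $(\Gamma n,(1-\epsilon)s+U)$ has a density, so (8) holds there almost surely. At that point, put $X=\partial_sh$ and $Y=(\Gamma m)^\top M(\Gamma m)$. Since $\langle Lc,\Gamma n\rangle=0$ and $\langle Lc,\Gamma m\rangle=\langle c,m\rangle$, applying (8) to $Lc$ gives $2XY\ge\sigma^2\langle c,m\rangle^2$.

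First difference quotients of $h$ in $s$, and symmetric second difference quotients in $n$, are nonnegative. Fatou's lemma therefore gives

$$\partial_s\bar h\ge(1-\epsilon)^{1/2}\,\mathbb EX,\qquad m^\top\nabla^2\bar h\,m\ge(1-\epsilon)^{-1/2}\,\mathbb EY.$$

By the Cauchy–Schwarz inequality,

$$2\,\partial_s\bar h\cdot m^\top\nabla^2\bar h\,m\ge2\big(\mathbb E\sqrt{XY}\big)^2\ge\sigma^2\langle c,m\rangle^2.$$

The case $c=0$ is immediate. So $\bar h$ defines a certificate for $(1+O(\epsilon))K$, and $\epsilon$ was arbitrary. ∎

### A.3 Proof of Theorem 4.2

Write support functions in terms of the angle $\theta$ of the unit normal $n_\theta$, and put $\rho=h+\partial_\theta^2h$. Let

$$r(\theta)=\max\{\|c\|:\ c\in\mathcal V\cup\{0\},\ \langle c,n_\theta\rangle=0\}.$$

This function is bounded, upper semicontinuous and $\pi$-periodic. Each ray of $\mathcal V^\star$ is orthogonal to two unit normals, so polar integration gives $\int_0^{2\pi}r^2\,d\theta=4A$.

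Condition (4) is unchanged when $n$ is multiplied by a positive number. At $n_\theta$, the Hessian $\nabla^2h$ is $\rho$ times the projection onto $n_\theta^\perp$. Thus (4) is equivalent to

$$\rho\,\partial_sh\ge\sigma^2r^2/2. \tag{11}$$

The area formula $|C_s|=\frac12\int_0^{2\pi}h\rho\,d\theta$ and integration by parts give

$$\frac{d}{ds}|C_s|=\int_0^{2\pi}\rho\,\partial_sh\,d\theta. \tag{12}$$

**Necessity.** If $K$ is attainable, Theorem 4.1 supplies a certificate for $(1+\epsilon)K$. By (11) and (12),

$$(1+\epsilon)^2|K|\ge|C_1|\ge2\sigma^2A.$$

Let $\epsilon\to0$.

**Sufficiency.** Suppose that $|K|\ge2\sigma^2A$, and fix $\epsilon>0$. Choose an origin-symmetric convex body $K_0\subset(1+\epsilon)K$ with smooth boundary of positive curvature and with $|K_0|>2\sigma^2A$. By upper semicontinuity of $r$, there is a smooth, positive, $\pi$-periodic function $\gamma\ge\sigma^2r^2/2$ with $\int_0^{2\pi}\gamma\,d\theta<|K_0|$.

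Let $(K_t)$ be the flow of Lemma B.2. By (12), its area decreases at the constant rate $\int\gamma$. Its lifetime is therefore $|K_0|/\int\gamma>1$. By uniqueness, each $K_t$ is origin-symmetric, so it contains $0$.

The sets $C_s=K_{1-s}$ have $\rho\,\partial_sh=\gamma$, and hence satisfy (11). They form a certificate for $(1+\epsilon)K$, so $K$ is attainable by Theorem 4.1.

Finally, the box with budgets $b_1,b_2$ has area $4b_1b_2$. ∎

### A.4 Proof of Theorem 4.3

**Part (a).** Restricting to streams that involve only groups $1$ and $j$, Theorem 4.2 gives $b_1b_j\ge\sigma^2/2$.

For the other bound, fix $\epsilon>0$ and algorithms as in Definition 2.1. Let $m=\lfloor j/2\rfloor\ge j/3$. For $\xi\in[-1,1]^m$, give groups $2i-1$ and $2i$ the memberships $(1+\xi_i)/2$ and $(1-\xi_i)/2$. Give all other groups membership zero. Define

$$y_{t,i}=\frac{G_{t,2i-1}-G_{t,2i}}{\sigma\sqrt T},\qquad s_t=\frac1{\sigma^2T}\sum_{t'\le t}Z_{t'}^2.$$

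The budgets imply $y_{t,i}\le B:=2(1+\epsilon)b_j/\sigma$. They also imply $\sum_{t'\le t}Z_{t'}=G_{t,1}+G_{t,2}=O(\sqrt T)$. By (1), it follows that $s_t=t/T+O(T^{-1/2})$. Stop at time $T$, or as soon as $s_t>1-1/(\sigma^2T)$. The final value of $s_t$ is then at most $1$ and tends to $1$.

Choose a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $|\psi''|\le6$. With $g$ standard normal, put

$$f(y,s)=\mathbb E\,\psi\big(y-B+\sqrt{1-s}\,g\big).$$

All derivatives of $f$ are bounded on $\mathbb R\times[0,1]$. Moreover, $\partial_sf=-\frac12\partial_y^2f$ and $|\partial_y^2f|\le6$.

In round $t$, let $\xi$ be an extreme point of the nonempty polytope

$$\Big\{\xi\in[-1,1]^m:\ \sum_i\xi_i\,\partial_yf(y_{t-1,i},s_{t-1})=0\Big\}.$$

At most one of its coordinates differs from $\pm1$. By Taylor's theorem, $\sum_if(y_{t,i},s_t)$ changes in this round by

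$$\frac{s_t-s_{t-1}}2\sum_i(\xi_i^2-1)\,\partial_y^2f(y_{t-1,i},s_{t-1})+O(T^{-3/2})\ \ge\ -3(s_t-s_{t-1})-O(T^{-3/2}).$$

The final sum tends to zero, because $y_{t,i}\le B$ and $f(B,1)=0$. Hence $mf(0,0)\le3$. On the other hand,

$$f(0,0)\ge\Pr(B+1\le g\le B+2)\ge e^{-(B+2)^2/2}/\sqrt{2\pi}.$$

Combining these bounds,

$$2\ln j\le(B+2)^2+2\ln(9\sqrt{2\pi})\le(B+2)^2+9\le(B+5)^2.$$

Letting $\epsilon\to0$ gives $b_j/\sigma\ge\sqrt{(\ln j)/2}-5/2$.

**Part (b).** Add an auxiliary group $0$ with membership $c_0\equiv1$. Radii that are affine in the enlarged membership vector are still affine in the original one. Measure $z$ in units of $\sigma$, so that (3) becomes $\partial_s\Phi+\frac12c^\top\nabla^2\Phi\,c\le0$. Put $\beta=b_1/\sigma$.

Let $y_1=z_0/2$, and let $y_j=z_j-z_0/2$ for $2\le j\le k$. The derivative of each $y_j$ along any membership vector lies in $[-\frac12,\frac12]$. Set $a_j=\frac12+\sqrt{(\ln j)/2}$ and $\lambda_j=4a_j$. Define

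$$F(z,s,\nu)=\nu+\sum_{j=1}^k\frac{2\cosh(\lambda_jy_j)}{\lambda_j}\exp\Big(-\lambda_j\nu-\frac{\lambda_j^2(1+s)}8-1\Big),\qquad P(z,s)=\min_{\nu\in\mathbb R}F(z,s,\nu).$$

Minimizing over a common shift $\nu$ is a device from Lai and Robbins [15]. The function $F$ is coercive in $\nu$ and has $\partial_\nu^2F>0$, so the minimizer and $P$ are smooth. We use four properties of $P$.

1. *$\partial_sP+\frac12c^\top\nabla^2P\,c\le0$ for every membership vector $c$.* For fixed $\nu$, each summand of $F$ satisfies this inequality. At the minimizer, $P$ has the same first derivatives as $F$, and $\nabla^2P\preceq\nabla^2F$.

2. *$|\langle\nabla P,c\rangle|\le\frac12$.* At the minimizer, $\partial_\nu F=0$ reads $\sum_j2\cosh(\lambda_jy_j)\exp(\cdots)=1$. The claim follows from $|\sinh|\le\cosh$.

3. *$P\ge|y_j|-a_j$ for every $j$.* Keep only the $j$-th summand, and use $2\cosh u\ge e^{|u|}$ and $e^{u-1}\ge u$. This gives $F\ge|y_j|-\lambda_j/4$ for all $\nu$.

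4. *$P(0,0)<\frac12$.* Taking $\nu=0$ and using $\lambda_j\ge2$,
$$P(0,0)\le e^{-3/2}\sum_{j\ge1}\frac{e^{-\sqrt{2\ln j}}}j\le e^{-3/2}\Big(1+\int_0^\infty e^{-\sqrt{2u}}\,du\Big)=2e^{-3/2}<\tfrac12.$$

To confine group $1$, we use the translating solution of curve shortening. Let $\omega=2\beta/\pi$ and $\phi(x)=-\omega\ln\cos(x/\omega)$ for $|x|<\beta$. Then $\phi\ge0$ and $\phi''=(1+\phi'^2)/\omega$. On $\Omega=\{|z_1|<\beta\}$, define

$$\Phi(z,s)=P(z,s)+\phi(z_1)-\frac s\beta-\frac12.$$

By property 4, $\Phi(0,0)<0$. If $\langle\nabla\Phi,c\rangle=0$, then property 2 gives $|\phi'(z_1)c_1|\le\frac12$. Consequently,

$$\tfrac12\phi''(z_1)c_1^2\le\frac{1+1/4}{2\omega}=\frac{5\pi}{16\beta}<\frac1\beta.$$

Together with property 1, this proves (3).

On $\{\Phi\le0\}$, property 3 gives $|y_j|\le a_j+\frac12+1/\beta$. It also bounds $\phi(z_1)$ from above, which keeps $|z_1|$ away from $\beta$. So this set is compact, and a positive multiple of $\Phi$ is a potential. On the same set, $|z_1|<\beta$, and for $j\ge2$,

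$$|z_j|\le|y_j|+|y_1|\le\sqrt{\tfrac12\ln j}+2+\frac2\beta.$$

Restoring the factor $\sigma$ and applying Theorem 3.2 proves (b). ∎

## B Auxiliary Lemmas

The first lemma is a one-sided form of Krylov's parabolic version of Alexandrov's theorem [14]. We include a short proof.

**Lemma B.1.** *Let $h:\mathbb R^k\times(0,1)\to\mathbb R$ be convex in $n$ and nondecreasing in $s$. For almost every $s$, the following holds for almost every $n$. The derivative $\partial_sh(n,s)$ exists, and $h(\cdot,s)$ has a second-order Taylor expansion at $n$, with gradient $x$ and Hessian $M\succeq0$. Moreover, as $(m,\delta)\to0$ with $\delta\ge0$,*

$$h(n+m,s+\delta)\le h(n,s)+\langle x,m\rangle+\tfrac12m^\top Mm+\delta\,\partial_sh(n,s)+o(\|m\|^2+\delta).$$

*Proof.* Monotone functions are differentiable almost everywhere. So, by Fubini's theorem, for almost every $s$ the derivative $\partial_sh(n,s)$ exists for almost every $n$. Fix such an $s$.

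By the theorems of Lusin and Egorov, almost all of $\mathbb R^k$ is covered by countably many compact sets $Q$ with two properties. The restriction of $\partial_sh(\cdot,s)$ to $Q$ is continuous, and the forward difference quotients with increments $1/i$ converge uniformly on $Q$. By monotonicity in $s$, the convergence is then uniform as $\delta\downarrow0$ through all real values.

By Alexandrov's theorem and Lebesgue's density theorem, almost every $n\in Q$ is both a density point of $Q$ and a point of second-order expansion. Fix such an $n$, and fix $\beta>0$.

For small $m\ne0$, each of the $2^k$ axis-parallel cubes of side $\beta\|m\|$ with a vertex at $n+m$ meets $Q$. Choose a point $n+m_i\in Q$ in each cube. There is one such point in every closed orthant about $n+m$, so $m=\sum_ip_im_i$ for some probability vector $p$. By convexity and the properties of $Q$,

$$h(n+m,s+\delta)\le\sum_ip_i\,h(n+m_i,s+\delta)\le\sum_ip_i\,h(n+m_i,s)+\delta\big(\partial_sh(n,s)+o(1)\big).$$

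By the second-order expansion, the last sum equals

$$h(n,s)+\langle x,m\rangle+\tfrac12m^\top Mm+O(\beta^2\|m\|^2)+o(\|m\|^2).$$

Since $\beta$ is arbitrary, the claim follows. The case $m=0$ is the definition of $\partial_sh$. ∎

**Lemma B.2 (Anisotropic curve shortening; Gage [8], see also [7]).** *Let $\gamma$ be a smooth, positive, $\pi$-periodic function. Let $K_0$ be a planar convex body whose boundary is smooth and has positive curvature. Starting from the support function of $K_0$, the equation*

$$\partial_tu=-\frac{\gamma(\theta)}{u+\partial_\theta^2u}$$

*has a unique smooth solution on a maximal finite interval $[0,t^*)$. This solution has $u+\partial_\theta^2u>0$, and the convex bodies $K_t$ with support functions $u(\cdot,t)$ satisfy $|K_t|\to0$ as $t\uparrow t^*$.*
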